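# A Short Proof that Optimal Alignment Patterns Give Distance-based Generalisation Operators for Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalisation of two lists is distance-based when it covers every list lying between them. For the edit distance with unit-cost insertions and deletions, Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana obtained such generalisations by showing that every intermediate list is covered by the pattern of some optimal alignment. In this paper we give a short, self-contained proof of that theorem. It rests on one observation: a shortest sequence of edits never deletes a symbol that it has inserted. The correctness of their operators, for any finite set of lists and any nerve, follows at once. For their approximate cost functions, we also prove their description of minimal disjunctive patterns, and we correct their claim about minimal single-list patterns.

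**Keywords:** Distance-based generalisation, edit distance, optimal alignments, list patterns

## 1 Introduction

A distance tells us which objects are alike, while a pattern tells us what they share. When a learner uses both, it is desirable that they agree. Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana [3] express this agreement by asking a pattern to cover not only the examples, but also the shortest paths joining them.

For lists, this requirement is not automatic. Let us take $ab$ and $ba$, and write $V$ for at most one arbitrary symbol. Aligning the two occurrences of $a$ gives the pattern $VaV$. It covers both lists, but it misses $b$, which lies on a shortest path between them. The list $b$ is covered by $VbV$, the pattern of the other optimal alignment. The main theorem of [3] says that this is the general situation: the optimal alignment patterns jointly cover all intermediate lists, so merging them yields distance-based operators (Proposition 3 and Corollaries 1 and 2 there).

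The proof sketched in [3] composes two optimal alignments and then has to show that the composite is optimal. It next separates two cases. The empty alignment is handled by a length bound from the thesis [2], and a non-empty one by an analysis of how the variables are distributed. The details are deferred to [2]; our comparison is with the sketch.

In this paper, we follow the individual symbols along one shortest edit path through the intermediate list. The symbols that are never touched form the alignment, and both its optimality and the covering property can be read off the path. No composition of alignments, case distinction, length bound or formula for the distance is needed.

The ingredients are classical. Following symbols through a sequence of edits is the idea behind the *traces* of Wagner and Fischer [5]. The link between intermediate strings and optimal alignments or edit sequences was studied by Waterman and Perlwitz [6] and by Bunke, Jiang, Abegglen and Kandel [1]. Our contribution is the direct proof of the pattern theorem from these ideas. No result of these works, or of [2, 3], is assumed.

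This paper is organised as follows. Section 2 recalls the framework. Section 3 proves the main theorem (Theorem 1 and Corollaries 1 and 2) and then deals with minimality in the two pattern languages of [3]. Section 4 presents the conclusions.

## 2 Framework

The notions in this section are taken from [3]. We work in a metric space $(X,d)$ with a pattern language $\mathcal L$. Each pattern $p$ *covers* a set $Set(p)\subseteq X$.

**Definition 1. (Intermediate element, nerve and skeleton)** An element $z$ is *between* $x$ and $y$ if $d(x,z)+d(z,y)=d(x,y)$. A *nerve* of a finite set $E\subseteq X$ is a connected graph $\nu$ with vertex set $E$. The set $skeleton(\nu)$ consists of $E$ and all elements between the two ends of some edge of $\nu$.

**Definition 2. (Distance-based pattern and operator)** A pattern is *distance-based* (*db*) for $E$ wrt. $\nu$ if it covers $skeleton(\nu)$. Let $N$ assign a nerve to each finite set. An operator $\Delta$ is *db* wrt. $N$ if $\Delta(E)$ is always *db* wrt. $N(E)$. A binary operator is *db* if $\Delta(x,y)$ always covers every element between $x$ and $y$.

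**Definition 3. (Minimality)** Given a cost function $k$, a *db* pattern $p$ is *minimal* (*mdb*) relative to $\nu$ if it minimises $k(E,p)$ among the patterns of $\mathcal L$ that are *db* wrt. $\nu$.

A single list is its own *db* pattern, so we assume $|E|\ge2$ from now on.

## 3 Inductive Operators for Lists

### 3.1 Metric space, pattern languages and cost functions

Let $X=\Sigma^*$ be the set of finite lists over an alphabet $\Sigma$. An *edit* inserts or deletes one symbol, and a *script* is a sequence of edits. The distance $d(x,y)$ is the length of a shortest script from $x$ to $y$.

A pattern of $\mathcal L_0$ has the form
$$p=V^{g_0}a_1V^{g_1}\cdots a_kV^{g_k},\qquad k\ge 0,$$
where the $a_i\in\Sigma$ are its *ground symbols* and $V^g$ stands for $g$ distinct variables. Each variable represents one symbol or the empty list. Therefore
$$z\in Set(p)\iff z=z_0a_1z_1\cdots a_kz_k\ \text{ for some lists } z_i \text{ with } |z_i|\le g_i. \tag{1}$$
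The length $|p|$ counts both ground symbols and variables, and no list covered by $p$ is longer than $|p|$. A pattern of $\mathcal L_1$ is a finite sum of patterns of $\mathcal L_0$, and it covers the union of their sets.

Costs are needed only for Propositions 2 and 3. Let $j(p)$ be the length of the longest summand of $p$ without ground symbols, or $0$ if there is none. The cost functions of [3] for $\mathcal L_0$ and $\mathcal L_1$ are
$$k_0(E,p)=\sum_{e\in E}\max\{1,\ j(p)-|e|+1\},\qquad k_1\Big(E,\sum_i p_i\Big)=\sum_i|p_i|+k_0\Big(E,\sum_i p_i\Big).$$
When several summands have no ground symbols, [3] does not specify which one to use. We take the longest, since it gives the best of the distance bounds that motivate the definition there.

### 3.2 Notation and previous definitions

**Definition 4. (Alignment and associated pattern)** An *alignment* $M$ of $x$ with $y$ is a pair of factorisations
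$$x=x_0a_1x_1\cdots a_kx_k,\qquad y=y_0a_1y_1\cdots a_ky_k,$$
with $k\ge0$ and $a_i\in\Sigma$. It is *optimal* if $k$ is as large as possible, that is, if $a_1\cdots a_k$ is a maximum common subsequence (*mcs*). Its *associated pattern* is
$$p_M=V^{|x_0|+|y_0|}\,a_1\,V^{|x_1|+|y_1|}\cdots a_k\,V^{|x_k|+|y_k|}.$$

These are Definitions 10, 11 and 13 of [3], written with factors instead of indices. The empty alignment is the case $k=0$.

**Definition 5. ($\uparrow$-transformation)** Given $p,q\in\mathcal L_0$, take an optimal alignment in which only ground symbols are matched, say $p=p_0a_1p_1\cdots a_kp_k$ and $q=q_0a_1q_1\cdots a_kq_k$. Then
$$\uparrow(p,q)=V^{\max\{|p_0|,|q_0|\}}\,a_1\cdots a_k\,V^{\max\{|p_k|,|q_k|\}}.$$
To *merge* finitely many patterns is to combine them all by repeated use of $\uparrow$.

In [3], ties between optimal alignments are broken lexicographically. Our proofs hold for every choice.

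**Proposition 1.** *A merge of patterns, in any order, covers every list covered by one of them.*

*Proof.* It suffices to consider $\uparrow(p,q)$. A list covered by $p$ has the form $z_0a_1z_1\cdots a_kz_k$ with $z_i\in Set(p_i)$. Then $|z_i|\le|p_i|$, and (1) applies. The same holds for $q$. ∎

### 3.3 Single list pattern language ($\mathcal L_0$)

We can now prove the main result.

**Theorem 1.** ([3, Proposition 3]) *If a list $z$ is between the lists $x$ and $y$, then $z\in Set(p_M)$ for some optimal alignment $M$ of $x$ with $y$.*

*Proof.* Join a shortest script from $x$ to $z$ to a shortest script from $z$ to $y$. Since $z$ is between $x$ and $y$, this is a shortest script from $x$ to $y$. Regard each occurrence of a symbol as an individual *token*: an insertion creates a new token, a deletion destroys one, and the other tokens keep their order. No token is both inserted and deleted, because leaving it out altogether would save two edits. Hence *every token of $z$ belongs to $x$ or to $y$*.

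Let $a_1,\dots,a_k$ be, in order, the tokens belonging to both $x$ and $y$. They are present throughout the script, so they cut the three lists as
$$x=x_0a_1x_1\cdots a_kx_k,\qquad z=z_0a_1z_1\cdots a_kz_k,\qquad y=y_0a_1y_1\cdots a_ky_k.$$
The factorisations of $x$ and $y$ form an alignment $M$. No token can move past an $a_j$, so every token of $z_i$ belongs to $x_i$ or to $y_i$. Thus $|z_i|\le|x_i|+|y_i|$, which means that $z\in Set(p_M)$.

Finally, the script consists of $|x|-k$ deletions and $|y|-k$ insertions. Keeping a longer common subsequence would need fewer of both, so $M$ is optimal. ∎

*Example 1.* Let $x=abcd$, $z=abfcd$ and $y=bfd$. In the shortest script
$$abcd\to abfcd\to bfcd\to bfd,$$
the untouched tokens are $b$ and $d$, so $p_M=VbV^2d$. The factor $fc$ of $z$ fits into $V^2$ because $c$ comes from the middle factor of $x$, and $f$ from that of $y$.

The operators of [3] are obtained from the theorem by merging.

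**Corollary 1.** ([3, Corollary 1]) *Let $\Delta^b(x,y)$ be a merge, in any order, of the patterns of all optimal alignments of $x$ with $y$. Then $\Delta^b$ is a binary db operator.*

*Proof.* An intermediate list is covered by one of these patterns by Theorem 1, and hence by their merge by Proposition 1. ∎

For a finite set $E$, Algorithm 1 of [3] first computes $\Delta^b(x,y)$ for each edge $(x,y)$ of $N(E)$. If these patterns share a ground symbol, it merges them in an order chosen to try to retain such a symbol. Otherwise, it returns $V^h$, where $h$ is their greatest length. The next statement includes both branches, whatever order is chosen.

**Corollary 2.** ([3, Corollary 2]) *Let $E$ be a finite set of lists and $N$ a nerve function. Every merge of the patterns $\Delta^b(x,y)$, for $(x,y)$ an edge of $N(E)$, is db wrt. $N(E)$. So is $V^h$, where $h$ is their greatest length.*

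*Proof.* By Corollary 1, each list of the skeleton is covered by some $\Delta^b(x,y)$. It is therefore covered by every merge. It also has length at most $h$, so it is covered by $V^h$. ∎

This completes the proof of the main theorem. We now turn to minimality. It is asserted after Example 5 of [3] that Algorithm 1 always returns a minimal pattern. This is not so, as the following example shows.

*Example 2.* Let $E=\{aa,a,b\}$, with edges $(aa,a)$ and $(a,b)$. Then $\Delta^b(aa,a)=\uparrow(aV,Va)=VaV$ and $\Delta^b(a,b)=V^2$. The algorithm returns $V^3$, whose cost $k_0$ is $8$. However, the skeleton consists of $aa$, $a$, $b$, $ab$, $ba$ and the empty list. It is covered by $V^2$, whose cost is $5$.

Theorem 1 provides a correct replacement. Let $\ell(x,y)$ denote the length of an *mcs* of $x$ and $y$.

**Proposition 2.** *Let $\nu$ be a nerve of $E$, and let $m$ be the maximum of $|x|+|y|-\ell(x,y)$ over its edges. If some symbol $a$ occurs in every mcs of every edge, then $V^maV^m$ is mdb relative to $\nu$ in $(\mathcal L_0,k_0)$. Otherwise, $V^m$ is.*

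*Proof.* By Theorem 1, a list between $x$ and $y$ contains an *mcs* and has length at most $|p_M|=|x|+|y|-\ell(x,y)$. The last paragraph of its proof also gives $d(x,y)=|x|+|y|-2\ell(x,y)$. So, for any optimal alignment, deleting the unmatched symbols of $x$ and inserting those of $y$ is a shortest script. Doing the deletions first, we pass through the corresponding *mcs*. Doing the insertions first, we pass through a list of length $|x|+|y|-\ell(x,y)$.

Consequently, $m$ is the greatest length in the skeleton, and a symbol occurs in all its lists exactly when it occurs in every *mcs* of every edge. If $a$ is such a symbol, then $V^maV^m$ covers the skeleton at cost $|E|$, the least possible value. If there is none, the *db* patterns are the $V^j$ with $j\ge m$, and their cost increases with $j$. ∎

### 3.4 Multiple list pattern language ($\mathcal L_1$)

By Corollary 1, the sum of the patterns $\Delta^b(x,y)$ over the edges of a nerve is a *db* pattern in $\mathcal L_1$. To describe minimal patterns, [3] uses *inverse substitutions*, which replace chosen ground symbols by variables. For completeness we prove that description too. The idea of partitioning according to the summands of a minimal pattern comes from the sketch in [3].

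**Proposition 3.** ([3, Proposition 4]) *Let $\nu$ be a nerve of $E$ and $S=skeleton(\nu)$. There are a partition $P$ of $S$ and inverse substitutions $\sigma_s^{-1}$, for $s\in S$, such that*
$$q=\sum_{C\in P}\uparrow\big(\{s\sigma_s^{-1}:s\in C\}\big)$$
*is mdb relative to $\nu$ in $(\mathcal L_1,k_1)$, whatever the order of merging.*

*Proof.* The set $S$ is finite, because the tokens of an intermediate list come from the two ends of its edge. Since *db* patterns exist and costs are non-negative integers, there is a minimal one, $p$. Assign each $s\in S$ to one summand of $p$ that covers it, and let $P$ consist of the non-empty classes.

Let $C$ be the class of the summand $V^{g_0}a_1\cdots a_kV^{g_k}$. By (1), each $s\in C$ can be written as $s_0a_1s_1\cdots a_ks_k$ with $|s_i|\le g_i$. Choose $\sigma_s^{-1}$ so that
$$s\sigma_s^{-1}=V^{|s_0|}a_1\cdots a_kV^{|s_k|}.$$
These patterns have the same sequence of ground symbols, so an optimal alignment of two of them must match those symbols in order. Their merge is therefore $V^{h_0}a_1\cdots a_kV^{h_k}$, where $h_i=\max_{s\in C}|s_i|\le g_i$.

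This merge covers $C$, has the same ground symbols as the original summand, and is no longer. Hence $q$ covers $S$, its total length is at most that of $p$, and $j(q)\le j(p)$. It follows that $k_1(E,q)\le k_1(E,p)$. ∎

## 4 Conclusions and Future Work

We have seen that the distance-based operators of [3] are correct for a simple reason. On a shortest path of insertions and deletions, every token comes from one of the two ends, and it never crosses the tokens that the ends share. This proves the covering theorem for all lists and all nerves. The same description gives an explicit minimal pattern in $(\mathcal L_0,k_0)$, which Algorithm 1 of [3] does not always find.

Our minimality results concern the approximate costs $k_0$ and $k_1$ only. It would be interesting to know whether the token argument also helps with the exact fitness functions of [3], which measure the distance from each example to the uncovered lists.
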